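\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Minimal Cosine Angle of Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear convergence rates of Gradient Boosting Machine (GBM) and of its randomized variant (RGBM) are governed by the Minimal Cosine Angle (MCA) of the weak-learners. For decision trees this constant has been left as an unknown function of the data, and the generic bound on it is exponentially small. We bound it in terms of the sample size $n$ alone. On every dataset, with any number of features, trees of depth $\lfloor\log_2 n\rfloor$ have MCA at least $n^{-O(\log\log n)}$, and a tree attaining this bound can be found in polynomial time. At depth $n^{\varepsilon}$ the bound becomes polynomial. The depth $\log_2 n$ is a sharp threshold: at depth $(1-\varepsilon)\log_2 n$, boosting can need $\Omega(2^{n^\varepsilon})$ iterations to halve the loss although a perfect fit exists. We also determine the worst-case price of column subsampling. With fully grown trees and sampling rate $2^{-k}$, the smallest possible squared MCA is exactly $n^{-k}$ when $n$ is a power of two.

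The main tool is a procedure that writes any conjunction as a short signed sum of short conjunctions. It also shows that every set system with $n$ Venn regions has an inclusion-exclusion formula of size $n^{O(\log\log n)}$, and it gives the optimal dependence on the noise rate, up to a constant factor in the exponent, in the sample complexity of noisy population recovery.
\end{abstract}

\section{Introduction}

Gradient Boosting Machine (GBM) \cite{friedman} builds a predictor by repeatedly fitting a weak-learner to the current residual. In practice the weak-learner is almost always a decision tree, often grown on a random subset of the features \cite{xgboost}. The user therefore has two structural choices to make: how deep the trees should be, and how many features each tree should see.

Lu and Mazumder \cite{lm} formalized the subsampled method as Randomized Gradient Boosting Machine (RGBM). They proved that, for a smooth and strongly convex loss, the optimality gap is halved every $O(1/\Theta^2)$ iterations, where $\Theta$ is the Minimal Cosine Angle (MCA) of the weak-learners. The depth, the subsampling scheme and the data all enter this guarantee through $\Theta$. They computed $\Theta$ for orthogonal bases and for the set of all sign vectors, but not for trees. So their theory does not yet say whether tree boosting needs polynomially or exponentially many iterations, or how the answer depends on the two choices above. This paper gives bounds that hold on every dataset, together with datasets showing how far they can be improved. We first describe the algorithm and then summarize the results.

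\subsection{Gradient Boosting with Trees}

We are given $n\ge4$ samples $(x_i,y_i)$ with $x_i\in\RR^p$, and we make no assumption about them. A model is identified with its prediction vector $f\in\RR^n$, and its training loss is $L(f)=\sum_{i=1}^n\ell(y_i,f_i)$.

A \emph{test} is a condition of the form ``feature $j$ is at most $s$'' or ``feature $j$ exceeds $s$''. A \emph{rule} $R$ is a finite set of tests, and its \emph{length} is $|R|$. We write $S(R)\subseteq[n]$ for the set of samples that pass all tests of $R$, and $\one_R\in\{0,1\}^n$ for its indicator. Every leaf of a tree of depth $d$ is a rule of length at most $d$. Conversely, such a rule is a leaf of a tree with depth at most $d$ and at most $d+1$ leaves.

For $J\subseteq[p]$, let $\BB_d(J)$ be the set of unit-norm prediction vectors of trees of depth at most $d$ that split only on features in $J$. Let $V_d$ be the span of $\BB_d([p])$. Algorithm~\ref{al:rgbm} minimizes $L$ over $V_d$. It draws $J$ by one of three schemes:
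\begin{itemize}
\item[] {\bf [Full]:} $J=[p]$. This gives GBM.
\item[] {\bf [Fixed size]:} $J$ is a uniformly random set of $t$ features. For stumps this is the Type~3 selection rule of \cite{lm}.
\item[] {\bf [Bernoulli]:} each feature belongs to $J$ independently with probability $q$.
\end{itemize}

\begin{algorithm}[h]
\caption{RGBM with Trees of Depth $d$}\label{al:rgbm}
{\bf Initialization.} Set $f^0=0$. For $m=0,\ldots,M-1$ do:

\quad(1) Compute the pseudo-residual $r^m=-\nabla L(f^m)$.

\quad(2) Draw a feature set $J_m$, independently of the past.

\quad(3) Find $b_m\in\BB_d(J_m)$ that maximizes $|\langle b,r^m\rangle|$.

\quad(4) Set $f^{m+1}=f^m+\rho\langle b_m,r^m\rangle b_m$, where $\rho$ is a constant or is found by line-search.

{\bf Output.} $f^M$.
\end{algorithm}

\subsection{The Worst-Case Minimal Cosine Angle}

\begin{mydef}
The MCA of depth-$d$ trees under a given sampling scheme is the number $\Theta\ge0$ with
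\begin{equation}\label{eq:mca}
\Theta^2=\min_{r\in V_d\setminus\{0\}}\ \EE_J\Big[\max_{b\in\BB_d(J)}\cos^2(b,r)\Big].
\end{equation}
\end{mydef}

For the full scheme this is the quantity $\Theta_\infty$ of \cite{lm}. For the random schemes we average the squared cosine, where \cite{lm} averages its absolute value. With this convention $1/\Theta^2$ is, up to constant factors, the number of iterations that least squares boosting needs to halve the loss for the worst response vector in $V_d$ (Theorem~\ref{thm:strong}). Table~\ref{tab} lists our bounds on its largest value over all datasets. Throughout, $\lg=\log_2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
sampling & depth & at least & at most\\ \hline
full & $(1-\varepsilon)\lg n$ & $\Omega(2^{n^\varepsilon})$ & $n^{2n}$\\ \hline
full & $\lg n$ & $n^{2-o(1)}$ & $n^{6\lg\lg n+14}$\\ \hline
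full & $n^\varepsilon$ & $\Omega(n^{2-\varepsilon})$ & $n^{4\lg(1/\varepsilon)+10}$\\ \hline
fixed size, $t\ge\lg n$ & $\ge\lg n$ & $n^{\lg(p/t)}$ & $n^{\lg(p/t)+6\lg\lg n+16}$\\ \hline
Bernoulli, $q=2^{-k}$ & unrestricted & $n^k$ & $n^k$\\ \hline
\end{tabular}
\caption{\small The worst case of $1/\Theta^2$ over datasets with $n$ samples, for fixed $\varepsilon\in(0,1)$ and $n$ a large power of two.}
\label{tab}
\end{table}

\noindent{\bf Example.} Let the samples be $0,e_1,\ldots,e_{n-1}\in\RR^{n-1}$. Any rule that isolates the sample $0$ has length at least $n-1$, so no shallow tree can isolate it. However, its indicator equals the all-ones vector minus $n-1$ indicators of rules of length one. Hence, if the residual at $0$ has size one, one of these $n$ vectors has inner product at least $1/n$ in absolute value with the residual. Our main result is that a signed sum of this kind exists on every dataset, with rules of length at most $\lg n$ and an almost polynomial number of terms.

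\subsection{Related Literature}

{\bf Convergence Guarantees for GBM}: Linear rates for boosting appear in \cite{fs,telgarsky,fgm,lm}. Each involves a data-dependent constant: an edge, a weak learning rate, an eigenvalue or the MCA. Later analyses of accelerated boosting \cite{agbm} and of Newton boosting \cite{newton} also take a cosine angle as given. Sublinear rates avoid such constants but depend on the $\ell_1$ norm of a good ensemble \cite{mrs,ks}. Bounding that norm for arbitrary labels is the dual form of the problem studied here. Integrality gives only $\Theta\ge n^{-n}$ (Remark~\ref{rem:generic}), and it is classical that $0/1$ matrices can be exponentially ill-conditioned \cite{gs}.

\medskip
\noindent{\bf Population Recovery}: The closest earlier results concern learning a distribution supported on $n$ binary vectors from erased or noisy samples, a problem introduced by Dvir, Rao, Wigderson and Yehudayoff \cite{drwy}. In our language, the partial identification graphs of Wigderson and Yehudayoff \cite{wy} give $\Theta\ge n^{-O(\log n)}$ at logarithmic depth. To our knowledge this was the best bound available for arbitrary data. Lovett and Zhang \cite{lz} obtained $n^{-O(\log\log n)}$ for vectors in a Hamming ball of radius $O(\log n)$. They suppress distant vectors with a function of all the coordinates, which a shallow tree cannot compute. De, Saks and Tang \cite{dst}, building on \cite{lz,ms}, proved a polynomial bound for noisy recovery at each fixed noise rate. Their exponent is polynomial in $1/q$, where $q$ is the probability that a bit is retained.

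We borrow three ideas from this literature: halving the sample with each test \cite{wy}, the unbiased estimator for erasures \cite{drwy}, and the suppression of distant vectors \cite{lz}, which we use only in Section~\ref{sec:noisy}. We also use the standard analysis of greedy set cover \cite{lovasz}.

\medskip
\noindent{\bf Inclusion-Exclusion}: Goaoc, Matou\v{s}ek, Pat\'ak, Safernov\'a and Tancer \cite{gmpst} studied how short an inclusion-exclusion formula can be for $p$ sets with $n$ Venn regions. They obtained $n^{O(\log^2p)}$ terms with coefficients $\pm1$, and showed that the total weight of the coefficients may have to be $\Omega(n^{2-\varepsilon})$. A related question of Stanley \cite[Chapter 3]{stanley} asks how large the M\"obius function of an $n$-element lattice can be.

\subsection{Contributions}

Our contributions are as follows.

~~1. We show that on any $n$ samples, every rule is a signed sum of $n^{O(\log\log n)}$ rules of length at most $\lg n$. The key step reduces the number of unprocessed tests to about its square root, while multiplying the number of terms by only $n^2$.

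~~2. We derive computational guarantees for GBM with trees that depend on the features only through $n$. They show a sharp transition at depth $\lg n$. The guarantees remain almost polynomial when the intractable search for the best tree is replaced by a polynomial-time procedure. For logistic loss and any fixed training error, polynomially many trees of depth $\lceil2\lg n\rceil$ suffice.

~~3. We determine the worst-case effect of column subsampling in RGBM. The answer is exact for fully grown trees at dyadic sampling rates, and tight up to a factor $n^{O(\log\log n)}$ for trees of depth $\lg n$.

~~4. Outside boosting, we reduce the exponent in the size of inclusion-exclusion formulas to $O(\log\log n)$. We also reduce the exponent for noisy population recovery from $\mathrm{poly}(1/q)$ to the optimal order $\log(2/q)$.

\medskip
\noindent{\bf Notation:} We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The negation of a test $z$ is $\bar z$. For $r\in\RR^n$ and a rule $R$, we put $r(R)=\langle r,\one_R\rangle$. A \emph{$J$-cell} is a maximal set of samples that agree on all features in $J$. We denote by $P_J$ the orthogonal projection onto the vectors that are constant on $J$-cells.

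\section{Shortening a Rule}\label{sec:short}

Let $W(n,d)$ be the least number $W$ with the following property. On every dataset with $n$ samples and for every rule $R$, the vector $\one_R$ is a sum of at most $W$ terms $\pm\one_{R'}$, where each $R'$ has length at most $d$ and consists of tests of $R$ and their negations. Write $W_0=W(n,\lfloor\lg n\rfloor)$.

\begin{thm}\label{thm:short}
It holds that
\[
W_0\le n^{3\lg\lg n+6}.
\]
Moreover, $W(n,d)\le n^{2k}$ for every integer $k\ge1$ with $d\ge\lg n+4n^{2^{-k}}\ln^2n$.
\end{thm}

In particular, for fixed $\varepsilon\in(0,1)$ and large $n$, the choice $k=\lceil\lg(2/\varepsilon)\rceil$ gives $W(n,d)\le n^{2\lg(1/\varepsilon)+4}$ when $d\ge\lfloor n^\varepsilon\rfloor$.

The proof uses Algorithm~\ref{al:short}. It divides the tests into a \emph{fixed} set $F$, a \emph{deferred} set $K$ and an ordered list $Z$ of \emph{pending} tests. A pending test that rejects many samples is fixed or deferred, and this can happen only a few times. If every pending test rejects few samples, we remove them all by conditioning on the first one that fails. This creates many terms, but each new term involves far fewer samples. The deferred tests become the pending tests of the next pass.

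\begin{algorithm}[h]
\caption{$\textsc{Shorten}(F,K,Z)$ with Integer Parameter $h\ge2$}\label{al:short}
Carry out the first step that applies. If several tests qualify, take the earliest one in $Z$.

\quad(1) If $S(F\cup K)=\emptyset$, return no terms.

\quad(2) If a test in $Z$ holds on at most half of $S(F)$, move it from $Z$ to $F$ and start again.

\quad(3) If a test in $Z$ fails on at least a fraction $1/h$ of $S(F\cup K)$, move it from $Z$ to $K$ and start again.

\quad(4) Let $Z=(z_1,\ldots,z_u)$. Return the term $+(F,K)$ and, for each $a\in[u]$, the terms of
\[
\textsc{Shorten}\big(F\cup\{\bar z_a\},\ K,\ (z_1,\ldots,z_{a-1})\big)
\]
\quad\quad with their signs reversed.
\end{algorithm}

Call $F$ \emph{halving} if $|S(F)|\le2^{-|F|}n$. The empty set is halving, and a halving set with $S(F)\ne\emptyset$ has at most $\lg n$ tests.

\begin{prop}\label{prop:pass}
Let $F$ be halving. Then $\textsc{Shorten}(F,\emptyset,Z)$ returns signed terms $(F',K')$ such that
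\[
\one_{F\cup Z}=\sum\pm\one_{F'\cup K'},
\]
where every $F'$ is halving and every $S(F'\cup K')$ is nonempty. Furthermore:
\begin{enumerate}
\item If $|Z|\le h^2$, there are at most $n^2$ terms, and each has $|K'|\le h\ln n$.
\item If step (3) is omitted, the first assertion still holds, and every $K'$ is empty. In this case the terms can be labeled by distinct sets $N\subseteq Z$ such that $|N|\le\lg n$ and some sample fails all tests in $N$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.}
The list $Z$ becomes shorter at every restart and in every recursive call, so the procedure terminates. In step (1) the vector $\one_{F\cup K\cup Z}$ is zero, and steps (2) and (3) leave it unchanged. A sample in $S(F\cup K)$ either passes all of $Z$ or has a unique first failing test. Thus
\begin{equation}\label{eq:expand}
\one_{F\cup K\cup Z}=\one_{F\cup K}-\sum_{a=1}^u\one_{F\cup\{\bar z_a\}\cup K\cup\{z_1,\ldots,z_{a-1}\}},
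\end{equation}
which justifies step (4).

A test added to $F$ in step (2) at least halves $|S(F)|$. In step (4), step (2) does not apply, so each $\bar z_a$ holds on less than half of $S(F)$. Therefore $F$ remains halving. A term is returned only when step (1) does not apply, so $S(F'\cup K')\neq\emptyset$.

1. We show by induction on $|Z|$ that a call with $s=|S(F\cup K)|$ returns at most $s^2$ terms. This is clear in step (1), and steps (2) and (3) do not increase $s$. In step (4) we have $s\ge1$, and the $a$-th recursive call starts with $s_a=|S(F\cup\{\bar z_a\}\cup K)|$. Since step (3) does not apply, $hs_a<s$. Both sides are integers, so $s_a\le(s-1)/h$. The number of terms is therefore at most
\[
1+\sum_{a=1}^us_a^2\le1+h^2\cdot\frac{(s-1)^2}{h^2}\le s^2 .
\]
Along the sequence of calls that leads to a term, $s$ never increases, and each use of step (3) multiplies it by at most $1-1/h$. Hence $1\le ne^{-|K'|/h}$.

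2. Label a term by the set $N$ of tests negated in step (4) on the way to it. After $z_a$ is negated, only tests that precede $z_a$ remain pending. So $N$ determines the order of the negations, and hence the term. Each negation at least halves $|S(F)|$, which gives $|N|\le\lg n$. Any sample in $S(F')$ fails all tests in $N$. \qed

\medskip
We will use the following standard estimate. If $0<v\le w$ are real, then a set with at most $w$ elements has at most
\begin{equation}\label{eq:binom}
(w/v)^v(1+v/w)^w\le(ew/v)^v
\end{equation}
subsets of size at most $v$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:short}:}
For each sample outside $S(R)$, keep one test of $R$ that it fails, and discard all other tests. This does not change $\one_R$, so we may assume $|R|\le n$. Define
\[
w_k=4n^{2^{-k}}\ln^2n .
\]
We claim that for every $k\ge0$, the vector $\one_R$ is a sum of at most $n^{2k}$ terms $\pm\one_{F\cup Z}$ with $F$ halving, $S(F)\ne\emptyset$ and $|Z|\le w_k$.

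For $k=0$, take $F=\emptyset$ and $Z=R$. Given the claim for $k$, apply $\textsc{Shorten}(F,\emptyset,Z)$ to each term, with $h=\lceil\sqrt{w_k}\rceil$. By part 1 of Proposition~\ref{prop:pass}, each term is replaced by at most $n^2$ terms $\pm\one_{F'\cup K'}$, where
\[
|K'|\le h\ln n\le2\sqrt{w_k}\ln n=w_{k+1}.
\]
This proves the claim. Since $|F\cup Z|\le\lg n+w_k$, the second assertion of the theorem follows.

For the first assertion, take $k=\lceil\lg\lg n\rceil$, so that $w_k\le8\ln^2n\le4\lg^2n$. Apply one more pass to each term, now with step (3) omitted. The resulting rules are halving and contain a sample, so they have length at most $\lfloor\lg n\rfloor$. By part 2 of Proposition~\ref{prop:pass} and \eqref{eq:binom}, the total number of terms is at most
\[
n^{2k}(4e\lg n)^{\lg n}\le n^{2\lg\lg n+2}\cdot n^{\lg\lg n+4}. \qed
\]

\section{Machinery: Short Rules and Random Feature Subsets}

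This section gives three lower bounds on the correlation between a residual and a weak-learner.

\subsection{Short Rules Compete with Arbitrary Trees}

Every tree on the features $J$ is constant on $J$-cells. Hence $|\langle b,r\rangle|\le\|P_Jr\|$ for all $b\in\BB_d(J)$. Equality is attained when $d\ge n-1$, since a tree of this depth can separate all the cells.

\begin{prop}\label{prop:compete}
Let $d\ge\lfloor\lg n\rfloor$, $J\subseteq[p]$ and $r\in\RR^n$. There is a rule $R$ of length at most $d$ on the features $J$ such that $b=\one_R/\|\one_R\|$ satisfies
\[
|\langle b,r\rangle|\ge\frac{\|P_Jr\|}{nW(n,d)} .
\]
A rule of length at most $\lg n$ with $|\langle b,r\rangle|\ge n^{-O(\log\log n)}\|P_Jr\|$ can be found in time polynomial in $n$ and $p$.
\end{prop}

\noindent{\bf Proof.}
We may assume $P_Jr\ne0$. Each $J$-cell $C$ is defined by a rule on $J$, and $\|P_Jr\|^2=\sum_Cr(C)^2/|C|$. So some cell has $|r(C)|\ge\|P_Jr\|/\sqrt n$. By the definition of $W(n,d)$, some rule $R$ of length at most $d$ on $J$ has $|r(R)|\ge|r(C)|/W(n,d)$. Since $\|\one_R\|\le\sqrt n$, the first assertion follows.

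For the second, run the passes in the proof of Theorem~\ref{thm:short} on $C$. In step (4), keep only the vector on the right side of \eqref{eq:expand} whose inner product with $r$ is largest in absolute value. Each pass then takes at most $n+1$ steps, and each use of step (4) loses a factor of at most $|Z|+1$.

In each of the first $\lceil\lg\lg n\rceil$ passes, every recursive call divides $|S(F\cup K)|$ by more than $h$. So there are at most $\log_hn$ recursive calls, and each loses at most $h^2+1\le h^3$. Including the final use of step (4), such a pass loses at most $(n+1)n^3$. The last pass loses at most $(4\lg^2n+1)^{1+\lg n}$. The product of these factors is $n^{O(\log\log n)}$. \qed

\subsection{Random Feature Subsets}

\begin{prop}\label{prop:sub}
Under Bernoulli sampling with $q\in(0,1]$, every $r\in\RR^n$ satisfies
\[
\EE\|P_Jr\|^2\ge n^{-\lceil\lg(1/q)\rceil}\,\|P_{[p]}r\|^2 .
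\]
\end{prop}

\noindent{\bf Proof.}
Fix $I\subseteq[p]$, and let $J$ be a uniformly random subset of $I$. Define the $n\times n$ matrix
\[
A_J(i,i')=(-1)^{|\{j\in J\,:\,x_{ij}\ne x_{i'j}\}|}.
\]
The expectation of this entry is one if $i$ and $i'$ lie in the same $I$-cell, and zero otherwise. The entry depends only on the $J$-cells of $i$ and $i'$, so $A_J=P_JA_JP_J$. The operator norm of $A_J$ is at most $n$. Summing over $I$-cells $C$, we obtain
\[
\|P_Ir\|^2\le\sum_Cr(C)^2=\EE\big[r^TA_Jr\big]\le n\,\EE\|P_Jr\|^2 .
\]
Sampling at rate $2^{-k}$ is the same as sampling $k$ times in succession at rate $1/2$. This proves the proposition for $q=2^{-k}$. The general case follows because $\|P_Jr\|$ is nondecreasing in $J$. \qed

\subsection{Residuals with Many Large Entries}

When a constant fraction of the residuals are large, the exponent $O(\log\log n)$ can be replaced by a constant. For $v\in\RR^n$, let $\Delta(v)$ be the maximum of $|v(R)|$ over all rules of length at most $2\lg n$.

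\begin{prop}\label{prop:dense}
Suppose the $x_i$ are distinct and $\delta\in(0,1]$. If at least $\delta n$ entries of $r$ satisfy $|r_i|\ge1/2$, then
\[
\Delta(r)\ge\frac n2\,(8n^3)^{-\lg(2/\delta)} .
\]
\end{prop}

\noindent{\bf Proof.}
First let $v$ have $s\ge1$ nonzero entries, at least half of which have absolute value at least $\tau$. We claim that
\begin{equation}\label{eq:half}
\Delta(v)\ge\tau/(4n^2).
\end{equation}
By Theorem~\ref{thm:short}, rules of length at most $\lg n$ span $\RR^n$. So $\Delta:=\Delta(v)>0$. Also, some $s$ of these rules, restricted to the support of $v$, form the rows of an invertible $0/1$ matrix $\Phi$, and $|\det\Phi|\ge1$.

On the support of $v$, put $v_i'=v_i+\mathrm{sign}(v_i)\Delta/s$. Each entry of $\Phi\,\mathrm{diag}(v')\Phi^T$ is the sum of $v'$ over a rule of length at most $2\lg n$, so it is at most $2\Delta$ in absolute value. Hadamard's inequality gives $\prod_i|v_i'|\le(2\sqrt s\,\Delta)^s$. Dividing by $(\Delta/s)^s$, we get
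\[
\Big(\frac{s\tau}{\Delta}\Big)^{s/2}\le\prod_{i:\,v_i\ne0}\Big(1+\frac{s|v_i|}{\Delta}\Big)\le(2s^{3/2})^s ,
\]
which implies \eqref{eq:half}.

Now let $\tau_j=\frac12(8n^3)^{-j}$, and let $s_j$ be the number of entries with $|r_i|\ge\tau_j$. Let $j\ge0$ be the first index with $s_{j+1}\le2s_j$. Then $n\ge s_j\ge2^j\delta n$, so $j+1\le\lg(2/\delta)$. Obtain $v$ from $r$ by setting to zero the entries with $|r_i|<\tau_{j+1}$. By \eqref{eq:half},
\[
\Delta(r)\ge\Delta(v)-n\tau_{j+1}\ge\frac{\tau_j}{4n^2}-n\tau_{j+1}=n\tau_{j+1}. \qed
\]

\section{Computational Guarantees for Tree Boosting}

\subsection{Minimal Cosine Angle}

\begin{thm}\label{thm:lower}
Let $d\ge\lfloor\lg n\rfloor$. On every dataset with $n$ samples, $V_d$ is the range of $P_{[p]}$, and the following bounds hold.
\begin{enumerate}
\item Under full sampling,
\[
\Theta\ge\frac1{nW(n,d)}\ge n^{-3\lg\lg n-7}.
\]
\item Under fixed-size sampling with $t\ge\lfloor\lg n\rfloor$,
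\[
\Theta^2\ge\Big(\frac t{ep}\Big)^{\lg n}(nW_0)^{-2}.
\]
\item Under Bernoulli sampling, $\Theta^2\ge n^{-\lceil\lg(1/q)\rceil}(nW(n,d))^{-2}$. If $d\ge n-1$, then $\Theta^2\ge n^{-\lceil\lg(1/q)\rceil}$.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
By Theorem~\ref{thm:short}, $V_d$ contains the indicator of every $[p]$-cell, so it is the range of $P_{[p]}$. Part 1 is Proposition~\ref{prop:compete} with $J=[p]$.

For part 2, apply the same proposition with $J=[p]$ and depth $\lfloor\lg n\rfloor$. The resulting rule uses $u\le\lg n$ features. A random set of $t$ features contains all of them with probability $\binom tu/\binom pu\ge(t/(ep))^u$.

For part 3, apply Proposition~\ref{prop:compete} to each $J$ and then use Proposition~\ref{prop:sub}. When $d\ge n-1$, use instead the equality $\max_{b\in\BB_d(J)}|\langle b,r\rangle|=\|P_Jr\|$. \qed

\medskip
Except for the last assertion, this proof uses only normalized rule indicators. So the bounds also hold for the smaller class of trees with at most $d+1$ leaves. The next theorem shows what can go wrong even when all trees of depth $d$ are allowed.

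\begin{thm}\label{thm:upper}
In each of the following cases there is a dataset with $n$ samples and binary features such that $V_d=\RR^n$ and the stated bound holds.
\begin{enumerate}
\item If $n\ge2^d$ is a multiple of $2^{d-1}$, then $\Theta^2\le13\cdot2^{-n/2^d}$ under full sampling.
\item If $1\le d\le n/2$, then $\Theta^2\le2d/(n-1)^2$ under full sampling.
\item If $n$ is a power of two and $d,p\ge\lg n$, then $\Theta^2\le(t/p)^{\lg n}$ under fixed-size sampling, with $\Theta=0$ if $t<\lg n$. Under Bernoulli sampling, $\Theta^2\le q^{\lg n}$.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
If $b$ is the unit-norm prediction vector of a tree, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:leaves}
\langle b,r\rangle^2\le\sum_{\text{nonempty leaves }R}\frac{r(R)^2}{|S(R)|}.
\end{equation}

1. Write $n=2^{d-1}(m+1)$, and index the samples by $(c,i)\in\{0,1\}^{d-1}\times\{0,\ldots,m\}$. The features are the $d-1$ bits of $c$ and, for each $j\in[m]$, the indicator that $i$ belongs to
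\[
T_j=\{j,j-1,j-3\}\cap[m].
\]
The sets $T_j$ form a triangular system. Together with the constant function, their indicators span all functions of $i$. Fixing $c$ takes $d-1$ tests, so $V_d=\RR^n$.

Define $g_0,\ldots,g_m$ by
\[
g_1=1,\qquad\sum_{i\in T_j}g_i=0\quad(2\le j\le m),\qquad\sum_{i=0}^mg_i=0 .
\]
The sequence $g_1,g_2,\ldots$ begins $1,-1,1,-2,3$ and alternates in sign. For $j\ge4$ we have $|g_j|=|g_{j-1}|+|g_{j-3}|\ge2|g_{j-3}|$. Thus $|g_m|\ge2^{m/3-1}$.

Let $r_{(c,i)}=(-1)^{c_1+\cdots+c_{d-1}}g_i$, and let $R$ be a rule of length at most $d$. If $R$ leaves a bit of $c$ free, then $r(R)=0$. Otherwise at most one test of $R$ involves $i$, and $|r(R)|\le1$ by the choice of $g$. By \eqref{eq:leaves},
\[
\Theta^2\le\frac{2^d}{2^{d-1}g_m^2}\le8\cdot2^{-2m/3}\le13\cdot2^{-n/2^d}.
\]

2. Use the samples $0,e_1,\ldots,e_{n-1}$. Let $r$ equal $1$ at the sample $0$ and $-1/(n-1)$ elsewhere. The leaves of a tree consist of $j\le d$ singletons $\{e_i\}$ and one leaf that contains the remaining samples. The right side of \eqref{eq:leaves} is then
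\[
\frac{j}{(n-1)^2}+\frac{j^2}{(n-1)^2(n-j)}\le\frac{2d}{(n-1)^2},
\]
and $\|r\|\ge1$.

3. Let the first $\lg n$ features run through $\{0,1\}^{\lg n}$, let the other features be constant, and let $r$ be the parity vector. Then $P_Jr=0$ unless $J$ contains all of the first $\lg n$ features. This event has probability at most $(t/p)^{\lg n}$ under fixed-size sampling, and it is impossible if $t<\lg n$. Under Bernoulli sampling it has probability $q^{\lg n}$. \qed

\begin{rem}
For fully grown trees, $q=2^{-k}$ and $n$ a power of two, the two theorems show that the worst-case value of $\Theta^2$ is exactly $n^{-k}$. Each halving of the sampling rate thus multiplies the worst case of $1/\Theta^2$ by $n$. The savings from column subsampling that are observed in practice must come from structure in the data.
\end{rem}

\begin{rem}\label{rem:generic}
Under full sampling, $\Theta\ge n^{-n}$ at every depth. Indeed, choose a basis of $V_d$ that consists of indicators of rules of length at most $d$. Its Gram matrix has determinant at least $1$ and trace at most $n^2$, so its least eigenvalue is at least $n^{-2(n-1)}$. Hence for $r\in V_d$, some basis element has $r(R)^2/|S(R)|\ge n^{-2n}\|r\|^2$. For constant $d$, part 1 of Theorem~\ref{thm:upper} matches this bound up to a factor $O(\log n)$ in the exponent.
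\end{rem}

\subsection{Computational Guarantees: Strongly Convex Loss Function}

Let $L^*$ be the minimum of $L$ over $V_d$. Part 1 of the next theorem is the guarantee of Lu and Mazumder \cite{lm}, restated for \eqref{eq:mca}. Part 2 is its converse.

\begin{thm}\label{thm:strong}
Consider Algorithm~\ref{al:rgbm} with any of the three sampling schemes.
\begin{enumerate}
\item Let $\ell$ be $\mu$-strongly convex and $\sigma$-smooth in its second argument. With $\rho=1/\sigma$ or with line-search,
\[
\EE[L(f^M)]-L^*\le\Big(1-\frac\mu\sigma\Theta^2\Big)^M\big(L(0)-L^*\big).
\]
\item Let $\ell(y,f)=\frac12(y-f)^2$. For any $x_1,\ldots,x_n$ there is a response vector $y\ne0$ with $L^*=0$ such that, for every constant $\rho\in(0,1]$,
\[
\EE[L(f^M)]\ge(1-4\rho M\Theta^2)\,L(0).
\]
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
1. Let $\bar r$ be the projection of $r^m$ onto $V_d$. Smoothness gives
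\begin{equation}\label{eq:descent}
L(f^{m+1})\le L(f^m)-\frac{\langle b_m,r^m\rangle^2}{2\sigma}.
\end{equation}
Given $f^m$, the expectation of $\langle b_m,r^m\rangle^2=\langle b_m,\bar r\rangle^2$ is at least $\Theta^2\|\bar r\|^2$. Strong convexity gives $\|\bar r\|^2\ge2\mu(L(f^m)-L^*)$. Combining these inequalities and iterating proves the claim.

2. Let $y$ be a unit vector that attains the minimum in \eqref{eq:mca}. Put $g_m=\langle b_m,r^m\rangle$ and $c_m=\langle b_m,y\rangle$, so that $\EE[c_m^2]\le\Theta^2$. Since $r^0=y$ and $r^{m+1}=r^m-\rho g_mb_m$,
\[
D:=1-\|r^M\|^2=\rho(2-\rho)\sum_{m<M}g_m^2\ge\rho\sum_{m<M}g_m^2 .
\]
It follows that
\[
\frac D2\le1-\|r^M\|\le1-\langle y,r^M\rangle=\rho\sum_{m<M}g_mc_m\le\Big(D\rho\sum_{m<M}c_m^2\Big)^{1/2}.
\]
Thus $\EE[D]\le4\rho M\Theta^2$, and $L(f^M)=(1-D)L(0)$. \qed

\medskip
Combining Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:strong} gives the depth threshold.

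\begin{cor}
If $d\ge\lfloor\lg n\rfloor$, then on every dataset GBM reduces the optimality gap to a fraction $\eta$ of its initial value within
\[
\Big\lceil\frac\sigma\mu\,n^{6\lg\lg n+14}\ln\frac1\eta\Big\rceil
\]
iterations. If $n$ is a power of two and $1\le d\le(1-\varepsilon)\lg n$, there is a dataset that depth-$d$ ensembles fit exactly, on which least squares GBM with any $\rho\in(0,1]$ needs at least $2^{n^\varepsilon}/104$ iterations to halve the loss.
\end{cor}

\begin{rem}
Step (3) of Algorithm~\ref{al:rgbm} may be replaced by the polynomial-time procedure of Proposition~\ref{prop:compete}. The proof of part 1 of Theorem~\ref{thm:strong} then applies with $\Theta^2$ multiplied by $n^{-O(\log\log n)}$. So for $d\ge\lfloor\lg n\rfloor$ the total running time of GBM, and not only its number of iterations, is almost polynomial.
\end{rem}

\subsection{Computational Guarantees: Non-Strongly Convex Loss Function}

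We next consider the logistic loss $\ell(y,f)=\ln(1+e^{-yf})$ with $y\in\{-1,1\}$, which is $\frac14$-smooth. We say that $f$ misclassifies sample $i$ if $y_if_i\le0$.

\begin{thm}\label{thm:logistic}
Suppose the $x_i$ are distinct, and run GBM on the logistic loss with $\rho=4$.
\begin{enumerate}
\item If $d\ge\lfloor\lg n\rfloor$, at most $2(nW(n,d))^2$ iterates misclassify any sample.
\item If $d\ge2\lg n$ and $\delta\in(0,1]$, at most $2(8n^3)^{2\lg(2/\delta)}$ iterates misclassify $\delta n$ or more samples.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
The loss starts at $n\ln2$ and is nonnegative. By \eqref{eq:descent}, iteration $m$ decreases it by at least $2r^m(R)^2/n$ for every rule $R$ of length at most $d$. A misclassified sample has $|r_i^m|\ge1/2$.

If there is one such sample, the definition of $W(n,d)$ gives a rule with $|r^m(R)|\ge1/(2W(n,d))$. So the decrease is at least $1/(2nW(n,d)^2)$. If there are $\delta n$ such samples and $d\ge2\lg n$, Proposition~\ref{prop:dense} shows that the decrease is at least $\frac n2(8n^3)^{-2\lg(2/\delta)}$. Dividing $n\ln2$ by these amounts proves both parts. \qed

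\begin{rem}
The weak learning assumption of \cite{fs} holds automatically at depth $\lfloor\lg n\rfloor$ when the $x_i$ are distinct. For any distribution $\pi$ on the samples, the vector $r_i=\pi_iy_i$ has an entry of size at least $1/n$. So some rule of length at most $\lg n$ has $|r(R)|\ge1/(nW_0)$. Since $\one_R$ is the average of two $\pm1$-valued trees, one of these trees or its negative has correlation at least $n^{-3\lg\lg n-7}$ with the labels.
\end{rem}

\section{Applications Beyond Boosting}

\subsection{Inclusion-Exclusion Formulas and M\"obius Functions}

\begin{cor}\label{cor:ie}
\begin{enumerate}
\item Let $A_1,\ldots,A_p$ be sets whose union is divided into at most $n-1$ nonempty Venn regions. There are integers $\alpha_T$ such that
\[
\one_{A_1\cup\cdots\cup A_p}=\sum_{1\le|T|\le\lg n}\alpha_T\,\one_{\bigcap_{j\in T}A_j},\qquad\sum_T|\alpha_T|\le n^{3\lg\lg n+7}.
\]
\item The M\"obius function $\mu_{\mathcal L}$ of a lattice $\mathcal L$ with $n$ elements satisfies $|\mu_{\mathcal L}(\hat0,\hat1)|\le n^{3\lg\lg n+7}$.
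\end{enumerate}
\end{cor}

\noindent{\bf Proof.}
On binary vectors $x$, a rule of length at most $\lg n$ expands into at most $n$ signed monomials $x^T=\prod_{j\in T}x_j$ with $|T|\le\lg n$. By Theorem~\ref{thm:short}, on any set of at most $n$ binary vectors, the indicator of any one of them equals $\sum_T\beta_Tx^T$ with integer coefficients and $\sum_T|\beta_T|\le nW_0$.

1. Apply this to the indicator of $0$ on the set formed by $0$ and the membership vectors of the regions. Evaluating at $0$ gives $\beta_\emptyset=1$. Take $\alpha_T=-\beta_T$.

2. Represent $x\in\mathcal L$ by the binary vector whose coordinate $a\in\mathcal L$ indicates that $a\le x$. Then $x^T$ indicates that $x\ge\bigvee T$. By the definition of the M\"obius function, $\sum_xx^T\mu_{\mathcal L}(x,\hat1)\in\{0,1\}$. Expanding the indicator of $\hat0$ gives $|\mu_{\mathcal L}(\hat0,\hat1)|\le\sum_T|\beta_T|$. \qed

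\medskip
The formulas of \cite{gmpst} have coefficients $\pm1$. Ours have integer coefficients, and we bound their total weight.

\subsection{Noisy Population Recovery}\label{sec:noisy}

Suppose that the features left out by Bernoulli sampling are replaced by random bits, and that we are not told which ones they are. Formally, for $x\in\{0,1\}^p$, let $Y$ keep each bit of $x$ independently with probability $q\in(0,1]$ and otherwise replace it by a uniform bit. For $f:\{0,1\}^p\to\RR$, define $T_qf(y)=\sum_xf(x)\PP_x(Y=y)$ and $\|f\|_1=\sum_x|f(x)|$.

\begin{thm}\label{thm:noisy}
If $f$ has at most $n$ nonzero values, then
\[
\|T_qf\|_1\ge n^{-4\lg(1/q)-12}\,\|f\|_1 .
\]
\end{thm}

The parity function on $\lg n$ bits satisfies $T_qf=n^{-\lg(1/q)}f$. So for $q\le1/2$ the exponent is optimal up to a constant factor.

\medskip
\noindent{\bf Proof.}
After flipping coordinates and scaling, we may assume $f(0)=\max_x|f(x)|=1$. Put
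\[
w=100q^{-3}\lg n,\qquad N=n^{10+3\lg(1/q)},\qquad\eta=e^{-q^2w/2}.
\]
Then $\eta\le n^{-50/q}$, and so $n\eta\le1/(4N)$. Call a point $x$ in the support of $f$ \emph{near} if its Hamming weight $|x|$ is at most $w$, and \emph{far} otherwise.

Following \cite{lz}, let $E$ be the set of all $y$ with $\sum_{j:\,x_j=1}y_j<|x|/2$ for every far $x$, and put $u(x)=\PP_x(Y\in E)$. Hoeffding's inequality gives $u(x)\le\eta$ for far $x$. Together with a union bound, it also gives $u(0)\ge1-n\eta\ge3/4$.

Take the near points as the samples, with repetitions if there are fewer than $n$. Apply part 2 of Proposition~\ref{prop:pass} with $F=\emptyset$ and the list $Z$ of all tests $x_j=0$. Each label is a set of at most $\lg n$ coordinates on which some near point equals one. By \eqref{eq:binom}, there are at most $n(ew/\lg n)^{\lg n}\le N$ labels. So on the near points, the indicator of $0$ is a signed sum of at most $N$ rules of length at most $\lg n$.

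For one of these rules $R$, the sum of $fu\one_R$ over the near points is at least $3/(4N)$ in absolute value. The far points contribute at most $n\eta$. Therefore
\begin{equation}\label{eq:noisy}
\Big|\sum_xf(x)u(x)\one_R(x)\Big|\ge\frac1{2N}.
\end{equation}

The rule $R$ has the form $x_I=a$ with $|I|\le\lg n$. Let $\psi(y_{I^c})\in[0,1]$ be the probability that $(Y_I,y_{I^c})\in E$ when $Y_I$ is a noisy copy of $a$, and define
\[
H(y)=\psi(y_{I^c})\prod_{j\in I}\Big(\frac12+\frac{(-1)^{y_j+a_j}}{2q}\Big).
\]
Then $|H|\le q^{-\lg n}$. The coordinates of $Y$ are independent and $\EE_x(-1)^{Y_j}=q(-1)^{x_j}$. Hence
\[
\EE_xH(Y)=u(a,x_{I^c})\one_R(x)=u(x)\one_R(x).
\]
The left side of \eqref{eq:noisy} thus equals $|\sum_yH(y)T_qf(y)|$, which is at most $q^{-\lg n}\|T_qf\|_1$. Since $\|f\|_1\le n$, the theorem follows. \qed

\begin{rem}
Apply Theorem~\ref{thm:noisy} to differences of distributions, and use a minimum distance estimate over a finite net \cite{dl}. It follows that a distribution on $n$ unknown vectors can be recovered to total variation $\varepsilon$ from $n^{O(\log(2/q))}\mathrm{poly}(p,1/\varepsilon)$ noisy samples. Conversely, distinguishing the uniform distributions on even and odd strings of length $\lg n$ takes $\Omega(n^{\lg(1/q)})$ samples. We make no claim about the running time of this estimate.
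\end{rem}

\section{Discussion}

We have bounded the Minimal Cosine Angle of decision trees on arbitrary data. This turns the guarantees of \cite{lm} into explicit statements about the sample size, the depth and the sampling rate. In the worst case, the number of iterations drops from at least $\Omega(2^{n^\varepsilon})$ at depth $(1-\varepsilon)\lg n$ to almost polynomial at depth $\lg n$. For deep trees, each halving of the fraction of sampled features costs a factor of $n$.

One gap remains. At depth $O(\log n)$, the worst case of $1/\Theta^2$ lies between $n^{2-o(1)}$ and $n^{O(\log\log n)}$, and we have not decided whether it is polynomial. We proved polynomial bounds at depth $n^\varepsilon$, and at depth $\lceil2\lg n\rceil$ for any fixed classification error. A polynomial bound on $W(n,O(\log n))$ would also give polynomial bounds in both parts of Corollary~\ref{cor:ie}.

All our results concern the training loss on worst-case data, and the exponents are far larger than what is seen in practice. It would be useful to identify properties of a dataset under which shallow trees and small feature subsets already have a large MCA.

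\end{document}
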